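# A Fourth-Root Law for the Projection Error Tolerated in Koopman-Based Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based designs stabilize a plant when the robustness margin of its lifted model exceeds the projection error. This paper asks by what factor the margin must exceed that error when the model is unknown and only $T$ pointwise samples of the state derivative are available. We treat single-input plants with $n$ states, $N$ observables, and a linear lifted model with a proportionally bounded residual. For all $2\le n\le N$ we give a dictionary, equal to the identity if $N=n$, and determine the smallest factor for it, up to absolute constants, over all methods that return a continuous static feedback. For $T\ge100N^3$ the factor is $\max\{1,(N/\log T)^{1/4}\}$ with adaptive samples and $\max\{1,(n/\log T)^{1/2},(N/\log T)^{1/4}\}$ with samples chosen in advance. The lower bounds hold for noise-free data. The upper bounds, which count samples and not computation, rest on a perturbation result: two models with good margins can share a stabilizing gain even when their distance far exceeds those margins.

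## 1 Introduction

### 1.1 Lifted Models and Their Errors

A finite dictionary of observables turns a nonlinear plant into a linear or bilinear model plus a residual. If the residual is bounded in proportion to the lifted state and the input, a linear matrix inequality (LMI) can certify a controller for the original plant [2]. Lin et al. [1] combine such an LMI with Petersen's lemma and obtain direct and indirect designs that account for projection error, estimation error and process disturbance.

In [1], the residual is set aside when the set of models consistent with the data is formed. It returns through two constants $c_1,c_2$, which must cover projection and estimation error together. The samples themselves contain the projection error, however, so that error creates estimation error even without disturbances. Xie et al. [3] keep the residual in the consistent set and derive a sufficient condition for stabilization. Neither work determines how much projection error a data-driven design can tolerate.

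### 1.2 Misspecified Models and Finite Data

In reinforcement learning and bandits with $N$ features, misspecification is amplified by about $\sqrt N$ unless very many queries are made [4], [5]. For fully actuated linear systems, Chen et al. [6] tolerate misspecification of order $N^{-1/2}$ efficiently, and of constant order with exponential exploration. The usual control argument identifies a model and asks the margin to cover the identification error. It also loses at least a factor of order $\sqrt{N/\log T}$ (Section 5.2).

These results suggest a square-root law for Koopman-based stabilization. For the single-input problem studied here, the exponent of the dictionary size turns out to be $1/4$.

### 1.3 Motivations and Contributions

We call the ratio of margin to projection error the *reserve* $\lambda$. With a known model, any $\lambda>1$ suffices. For an unknown model we prove the following.

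- **Lower bounds.** For an explicit dictionary $\Psi_{n,N}$, every method returning a continuous static feedback needs $\exp(\Omega(N/\lambda^4))$ pointwise samples, even if $n=2$. A nonadaptive method also needs $\exp(\Omega(n/\lambda^2))$ samples (Theorems 1 and 2).
- **Upper bounds.** For any dictionary, suppose an initial design amplifies errors by at most $\alpha$. Then $O(n^{5/2})$ further adaptive samples make a reserve of order $\sqrt\alpha$ sufficient (Theorem 3). This and a nonadaptive version match the lower bounds for $\Psi_{n,N}$ when $T\ge100N^3$ (Corollary 1).
- **Dynamic feedback.** For $N=n\ge5$, the first lower bound also holds for continuously differentiable dynamic feedback of any finite order (Theorem 4).

Section 2 collects the tools, and Sections 3 and 4 prove the lower and upper bounds. Section 5 discusses them, Section 6 gives an example, and Section 7 concludes.

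**Notations:** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The vectors $e_l$ form the standard basis, and $(a,b)$ is a stacked column. We write $\asymp$ for equality up to absolute constant factors. A norm bound for a real matrix on a real subspace extends to the complexification, and we use this without comment.

## 2 Mathematical Preliminaries

### 2.1 Lifted Models and Margins

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\ n\ge2, \tag{1}$$
with $f,g\in C^1$ and $f(0)=0$. As in [1], a dictionary is a $C^1$ map $\Psi:\mathbb R^n\to\mathbb R^N$ with $\Psi(0)=0$ and $x=C\Psi(x)$ for some matrix $C$. Put $z=\Psi(x)$ and $w=(z,u)$. A model $\Theta=[A\ B]\in\mathbb R^{N\times(N+1)}$ *has error* $\varepsilon$ if
$$\|\nabla\Psi(x)(f(x)+g(x)u)-\Theta w\|\le\varepsilon\|w\|\quad\text{for all }(x,u). \tag{2}$$
For a gain $K$ with $A+BK$ Hurwitz, define the *margin*
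$$\sigma(\Theta,K)=\frac1{\sup_\omega\|\Phi(i\omega)\|},\qquad \Phi(s)=\begin{bmatrix}I\\K\end{bmatrix}(sI-A-BK)^{-1}.$$
Otherwise put $\sigma(\Theta,K)=0$. The matrix $\Phi$ maps a disturbance $d$ added to $\dot z$ to the response $(z,u)$.

**Lemma 1.** *If (2) holds and $\sigma(\Theta,K)>\varepsilon$, then $u=K\Psi(x)$ makes the origin of (1) globally asymptotically stable.*

**Proof.** The bounded real lemma [12] gives $P\succ0$ such that $z^\top P^{-1}z$ decays exponentially for every residual satisfying (2). The claim follows from $\|x\|\le\|C\|\|z\|$ and the continuity of $\Psi$. ∎

Up to a factor $\sqrt2$, this is the setting of [1, Proposition 1] with zero bilinear matrix. Rescaling $u$ makes positive constants in the bound $c_1\|z\|+c_2|u|$ equal. That bound with $c_1=c_2=\varepsilon/\sqrt2$ implies (2), and (2) implies it with $c_1=c_2=\varepsilon$. With $c_1=c_2=\varepsilon/\sqrt2$ and both weights equal to 2, the matrix inequality of that proposition is feasible for $K$ exactly when $\sigma(\Theta,K)>\varepsilon$.

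### 2.2 Degree and Nets

**Lemma 2** ([13], [14]). *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose the origin is asymptotically stable for $\dot x=F(x)$ and is the only zero of $F$ in $\|x\|\le r$. Then the Brouwer degree of $F$ on this ball is $(-1)^n$.*

Recall that the degree depends only on the values of $F$ on the boundary sphere.

**Lemma 3.** *Split a Euclidean space into $m$ orthogonal subspaces of dimension at most $b$. The unit sphere of each has a $\frac12$-net of at most $5^b$ points. If $\|Eq\|\le\mu$ at all net points $q$, then $\|E\|\le2\sqrt m\,\mu$.*

**Proof.** The count is the standard volume bound. The norm $\mu'$ of $E$ on one subspace satisfies $\mu'\le\mu+\mu'/2$. The Cauchy–Schwarz inequality combines the subspaces. ∎

## 3 Lower Bounds for Data-Driven Stabilization

### 3.1 Problem Formulation

**Definition 1.** For $\varepsilon>0$ and $\lambda\ge1$, the class $\mathcal P_\Psi(\varepsilon,\lambda)$ consists of the plants (1) that admit a model $\Theta$ with error $\varepsilon$ and a gain $K$ with $\sigma(\Theta,K)\ge\lambda\varepsilon$.

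**Definition 2.** A *method* knows $\Psi,\varepsilon,\lambda$ and may be randomized. It selects $T\ge1$ pairs $(x^j,u^j)$, observes $f(x^j)+g(x^j)u^j$ exactly, and returns a continuous feedback $\kappa:\mathbb R^n\to\mathbb R$.

- A *batch* method selects all pairs before any observation. An *adaptive* method may use earlier observations.
- The feedback *succeeds* if the origin is asymptotically stable and is the only closed-loop equilibrium in $\|x\|\le1$.
- The method *solves* a class if it succeeds with probability at least $9/10$ on each plant in it.

Independent random sampling is a batch method. A method may fit bilinear models or no model at all. Rescaling time multiplies errors and margins by the same factor, so solvability does not depend on $\varepsilon$.

We now define the dictionary. Let $\Psi_{n,n}(x)=x$. For $N>n$, let $S\subset\mathbb R^{N-n}$ consist of $0$, all vectors with entries $\pm(N-n)^{-1/2}$, and a smallest $\frac12$-net of the unit sphere of each coordinate subspace. Choose a smooth curve $\gamma(r)$, $r\ge0$, in the closed unit ball such that:

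- $\gamma$ vanishes near $r=0$;
- $\gamma$ equals each $q\in S$ on some nonempty open interval $I_q\subset(0,1)$;
- $r\|\gamma'(r)\|\le\eta:=2^{-10}/N$.

To obtain one, take a smooth path $\Gamma$ in the ball, compactly supported in $(-\infty,0)$, that pauses at each point of $S$. Then put $\gamma(r)=\Gamma(t\log r)$ with $t>0$ small. Define
$$\Psi_{n,N}(x)=\big(x,\ x_2\,\gamma(\|x\|)\big).$$
Differentiation gives
$$\dot z=(\dot x,\ \dot x_2\gamma+\Delta),\qquad\|\Delta\|\le\eta\|\dot x\|. \tag{3}$$
For $N=n$ the second block is absent.

A *$k$-dimensional sign vector* is $v=U\varsigma/\sqrt k$, where $U\in\mathbb R^{N\times k}$ has orthonormal columns and $\varsigma$ is uniform on $\{\pm1\}^k$. The next lemma hides such a direction from the samples. The use of near-orthogonality follows [4], [5].

**Lemma 4.** *Let $\Psi=\Psi_{n,N}$, let $x^1,\dots,x^T$ be random points, and let $v$ be a $k$-dimensional sign vector independent of them. Assign a nonempty open interval $I(v)\subset(0,1)$ to each value of $v$. For all $\tau,\delta>0$ there are radii $r_v\in I(v)$ and smooth functions $\chi_v,h_v,h_0:\mathbb R^n\to[0,1]$ such that:*

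*(a) $\chi_v=h_v=1$ on the sphere $\|x\|=r_v$, and $\chi_v=h_0=1$ near the origin;*

*(b) $(1-\chi_v)|v^\top\Psi|\le2\tau\|\Psi\|$ everywhere;*

*(c) with probability at least $1-2Te^{-k\tau^2/2}-\delta$, the maps $\chi_v\Psi$, $h_v$ and $x\mapsto h_0(x)x$ vanish at every $x^j$.*

**Proof.** Choose each $r_v$ so that it is not an atom of any $\|x^j\|$. For sufficiently small $t\in(0,\min_vr_v)$, with probability at least $1-\delta$ no $\|x^j\|$ lies in $(0,t)$ or in any interval $(r_v-t,r_v+t)$. Let $h_0$ and $h_v$ be radial bump functions as in (a), supported in $\|x\|<t$ and $|\|x\|-r_v|<t$, respectively.

Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Set $\chi_v(0)=1$ and, elsewhere,
$$\chi_v=1-(1-h_0)(1-h_v)\,\varphi\!\left(\frac{v^\top\Psi}{\tau\|\Psi\|}\right).$$
This function is smooth because $h_0=1$ near the origin, and it satisfies (a) and (b). For fixed $z$, Hoeffding's inequality gives $\Pr(|v^\top z|>\tau\|z\|)\le2e^{-k\tau^2/2}$. A union bound yields (c). ∎

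These functions depend on the distribution of the samples and not on their realization. The plants below are therefore fixed before the method is run.

### 3.2 Main Results on the Number of Samples

**Theorem 1.** *Let $2\le n\le N$ and $\Psi=\Psi_{n,N}$. Every method, adaptive or not, that solves $\mathcal P_\Psi(\varepsilon,\lambda)$ uses*
$$T\ge\frac14\exp\left(\frac{N-1}{2^{20}\lambda^4}\right).$$

**Proof.** The claim is trivial if $\lambda^2>N$, so assume $\lambda^2\le N$. Normalize $\varepsilon=1/(4\lambda)$ and put
$$L=\frac4\varepsilon,\qquad\tau=\frac{\varepsilon}{8L}=\frac1{2^9\lambda^2},\qquad k=\max\{n-1,N-n\}\ge\frac{N-1}2.$$
Then $L\ge16$ and $\eta\le\tau/2$.

If $k=n-1$, let $v=(p,0)$, $p\in\mathbb R^n$, be a sign vector on coordinates $2,\dots,n$, and let $I(v)=(0,1)$. Otherwise let $v=(0,q)$ be a sign vector on the last $N-n$ coordinates, and let $p=e_2$ and $I(v)=I_q$. In both cases $p$ is a unit vector orthogonal to $e_1$, and
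$$v^\top\Psi(x)=p^\top x\quad\text{whenever }\|x\|\in I(v). \tag{4}$$

Let $A_0=\operatorname{diag}(L-1,-I_{n-1})$. Run the method on the reference plant $\dot x=A_0x+e_1u$, and apply Lemma 4 to the states it samples. For $\theta=\pm1$ define the smooth plant
$$\dot x=A_0x+e_1u-\theta L\chi_v(x)\,(v^\top z)\,e_1+\frac\theta Lh_v(x)\,p\,u. \tag{5}$$

*The error.* Take the model
$$A=\operatorname{diag}(L-1,-I_{N-1})-\theta Le_1v^\top,\qquad B=e_1.$$
By (3), its residual is
$$\theta L(1-\chi_v)(v^\top z)e_1+\frac\theta Lh_vu\,(p,\,p_2\gamma)+(0,\Delta).$$
Since $\|\dot x\|\le3L\|w\|$, the residual has norm at most
$$\Big(2L\tau+\frac{\sqrt2}L+3L\eta\Big)\|w\|\le\Big(\frac14+\frac{\sqrt2}4+\frac3{16}\Big)\varepsilon\|w\|\le\varepsilon\|w\|.$$

*The margin.* Add a disturbance $d$ to the model. Put $y=(e_1-\theta v)^\top z$ and $z'=(z_2,\dots,z_N)$, and define $d'$ in the same way as $z'$. Then
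$$\dot y=(L-1)y+u+(e_1-\theta v)^\top d,\qquad\dot z'=-z'+d'.$$
The gain $u=-2(L-1)y$ is stabilizing. At every frequency,
$$|y|\le\frac{\sqrt2\|d\|}{L-1},\qquad|u|\le2\sqrt2\|d\|,\qquad\|z\|\le|y|+\sqrt2\|z'\|\le2\sqrt2\|d\|.$$
Hence the margin is at least $1/4=\lambda\varepsilon$, and both plants (5) belong to the class.

*No feedback succeeds for both signs.* Put $A_\theta=A_0-\theta Le_1p^\top$, so that $A_\theta p=-\theta L(e_1+\theta p/L)$. By (4) and Lemma 4(a), the closed-loop field on the sphere $\|x\|=r_v$ equals
$$A_\theta x+\Big(e_1+\frac\theta Lp\Big)\kappa(x)=A_\theta H_\theta(x),\qquad H_\theta(x)=x-\frac\theta L\kappa(x)p.$$
We have $\det A_\theta=(-1)^{n-1}(L-1)$. If $\kappa$ succeeds, Lemma 2 therefore shows that $H_\theta$ has degree $-1$ on the ball of radius $r_v$.

Write $x=tp+x_\perp$ with $x_\perp\perp p$, and deform $\kappa(x)$ to $\kappa(tp)$ by shrinking $x_\perp$ in its argument. This creates no zero of $H_\theta$ on the sphere, because every zero has $x_\perp=0$. The degree thus equals that of $t\mapsto t-\theta\kappa(tp)/L$ on $[-r_v,r_v]$. Degree $-1$ forces
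$$\theta\,\kappa(r_vp)>Lr_v,$$
which cannot hold for both signs.

*The count.* Use the same internal randomness in all runs. On the event in Lemma 4(c), induction over the samples shows that the runs on both plants (5) coincide with the reference run. They return the same feedback, so one of them fails. Averaging over $v$ gives
$$\frac2{10}\ge1-2Te^{-k\tau^2/2}-\delta.$$
Let $\delta\to0$ and use $k\tau^2/2\ge(N-1)/(2^{20}\lambda^4)$. ∎

**Remark 1.** Plant (5) contains a loop of two couplings whose gains multiply to one. The weak coupling, of size $1/L$, fits inside the error bound. The strong one, of size $L$, belongs to the model but stays hidden while $L\sqrt{\log T/N}\lesssim\varepsilon$. Both conditions can be met when $\varepsilon\gtrsim(\log T/N)^{1/4}$.

**Theorem 2.** *Let $3\le n\le N$ and $\Psi=\Psi_{n,N}$. Every batch method that solves $\mathcal P_\Psi(\varepsilon,\lambda)$ uses*
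$$T\ge\frac14\exp\left(\frac{n-2}{2^9\lambda^2}\right).$$

**Proof.** Again assume $\lambda^2\le N$ and normalize $\varepsilon=1/(4\lambda)$. Let $v=(p,0)$ be a sign vector on coordinates $3,\dots,n$. The sampled states do not depend on the plant, so Lemma 4 applies with $\tau=\varepsilon/4$ and $I(v)=(0,1)$. For $\theta=\pm1$ consider
$$\dot x=\operatorname{diag}(0,-I_{n-1})x+pu+\theta\chi_v(x)(p^\top x)e_1.$$
Since $\dot x_2=-x_2$, the model $A=\operatorname{diag}(0,-I_{N-1})+\theta e_1v^\top$, $B=v$ has error $2\tau+3\eta\le\varepsilon$.

Take $u=-\theta z_1-v^\top z$. On the coordinates $(\theta z_1,v^\top z)$, the disturbance response including $u$ is
$$\frac1{(s+1)^2}\begin{bmatrix}s+2&1\\-1&s\\-s-1&-s-1\end{bmatrix}.$$
Its squared Frobenius norm at $s=i\omega$ is $(4\omega^2+8)/(1+\omega^2)^2\le8$. The orthogonal coordinates decouple and have response $1/(s+1)$. The margin thus exceeds $1/4=\lambda\varepsilon$, and both plants belong to the class.

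For any $\kappa$, the two closed-loop fields on $\|x\|=r_v$ differ by reflection of the first coordinate. Their degrees, when defined, are opposite. By Lemma 2, $\kappa$ cannot succeed for both. On the event in Lemma 4(c), the two plants give the same data. The count in the proof of Theorem 1, with $k=n-2$, finishes the argument. ∎

## 4 Matching Upper Bounds

### 4.1 Transferring a Gain between Distant Models

For a model $\Theta$ write $M_\Theta(s)=[sI-A\ \ -B]$. The kernel of $M_\Theta(i\omega)$ consists of the sinusoidal state-input responses at frequency $\omega$. Two models with good margins need to be close only on these kernels.

**Proposition 1.** *Let $\sigma(\Theta,K)\ge\sigma_*$ and $\sigma(\hat\Theta,\hat K)\ge\sigma_*$, where $\sigma_*>0$, and put $E=\Theta-\hat\Theta$. Suppose that for every real $\omega$,*
$$\|E\xi\|\le\frac{\sigma_*}3\|\xi\|\quad\text{for all }\xi\in\ker M_\Theta(i\omega)\cup\ker M_{\hat\Theta}(i\omega). \tag{6}$$
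*Then*
$$\sigma(\Theta,\hat K)\ge\frac{2\sigma_*^2}{4\sigma_*+3\|E\|}.$$

**Proof.** Let $M$ and $\Phi$ belong to $(\Theta,K)$. Put $\ell=[-K\ \ 1]$ and $G=\Phi B+e_{N+1}$. On the closed right half-plane,
$$M\Phi=I,\qquad MG=0,\qquad\ell\Phi=0,\qquad\ell G=1.$$
These identities say that two square matrices are mutually inverse, so also $\Phi M+G\ell=I$. In particular, $G(s)$ spans $\ker M(s)$. The same holds with hats, and $\hat M=M+E$.

The scalar functions $a=\hat\ell G$ and $\hat a=\ell\hat G$ are proper, stable and rational. They satisfy
$$a\hat G=G-\hat\Phi EG,\qquad\hat aG=\hat G+\Phi E\hat G.$$
On the imaginary axis, (6) gives $\|a\hat G-G\|\le\|G\|/3$ and $\|\hat aG-\hat G\|\le\|\hat G\|/3$. Hence
$$|a\hat a-1|\,\|G\|\le\tfrac13\|a\hat G\|+\tfrac13\|G\|\le\tfrac79\|G\|.$$
By the maximum principle, $|a\hat a-1|\le7/9$ on the closed right half-plane, so $a$ has no zero there.

Suppose $(A+B\hat K)z=sz$ with $z\ne0$ and $\operatorname{Re}s\ge0$. Then $(z,\hat Kz)$ is a nonzero multiple of $G(s)$ annihilated by $\hat\ell$, which gives $a(s)=0$. This is impossible, so $A+B\hat K$ is Hurwitz.

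Now fix a frequency, and let $\xi$ be the response of $(\Theta,\hat K)$ to $d\in\mathbb C^N$. Then $M\xi=d$ and $\hat\ell\xi=0$. Consequently $\xi=\hat\Phi(d+E\xi)$ and $\xi-\Phi d\in\ker M$. Splitting $E\xi=E(\xi-\Phi d)+E\Phi d$ gives
$$\sigma_*\|\xi\|\le\|d\|+\frac{\sigma_*}3\Big(\|\xi\|+\frac{\|d\|}{\sigma_*}\Big)+\frac{\|E\|\|d\|}{\sigma_*}.$$
Solving for $\|\xi\|$ proves the bound. ∎

### 4.2 Main Results on the Sufficient Reserve

A design of $T_0$ pairs with $w^j\ne0$ has *sampling constant* $\alpha\ge1$ if
$$\|E\|\le\alpha\max_j\frac{\|Ew^j\|}{\|w^j\|}\quad\text{for all }E\in\mathbb R^{N\times(N+1)}.$$
If the matrix with columns $w^j/\|w^j\|$ has full row rank and smallest singular value $s_{\min}$, one can take $\alpha=\sqrt{T_0}/s_{\min}$.

**Theorem 3.** *Let $\Psi$ be any dictionary with a design of $T_0$ pairs and sampling constant $\alpha$. In each of the following cases, a deterministic method returns a globally stabilizing feedback $u=\hat K\Psi(x)$ for every plant in $\mathcal P_\Psi(\varepsilon,\lambda)$.*

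*(i) If $\lambda\ge80\sqrt\alpha$, the method is adaptive and uses at most $T_0+7(n+1)^{5/2}$ samples.*

*(ii) Let $b\ge1$ be an integer and $m=\lceil(n+1)/b\rceil$. If $\lambda\ge80\max\{\sqrt\alpha,\sqrt m\}$, the method is a batch method and uses at most $T_0+m5^b$ samples.*

**Proof.** Let $(\Theta,K)$ be as in Definition 1.

*Step 1: consistent models.* The matrix $J=\nabla\Psi(0)$ satisfies $CJ=I$. Let $V$ be its $n$-dimensional range, $\Pi$ the orthogonal projector onto $V$, and $\mathbb W=V\times\mathbb R$. Evaluate (2) at $(tx,tu)$, divide by $t$, and let $t\downarrow0$. The derivative term converges to a vector in $V$, so
$$\|(I-\Pi)\Theta\xi\|\le\varepsilon\|\xi\|\quad\text{for all }\xi\in\mathbb W. \tag{7}$$
Both methods sample the given design and some further points. Let $\mathcal C$ be the set of models $\Theta'$ that satisfy (7) and $\|\dot z^j-\Theta'w^j\|\le\varepsilon\|w^j\|$ at all samples. It contains $\Theta$ and has diameter at most $2\alpha\varepsilon$.

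Both methods finish by choosing any $\hat\Theta\in\mathcal C$ and $\hat K$ with $\sigma(\hat\Theta,\hat K)\ge\lambda\varepsilon$. Such a pair exists, since $(\Theta,K)$ qualifies. Put $E=\Theta-\hat\Theta$.

*Step 2: probes.* Let $\xi=(Jx,u)\in\mathbb W$ be a unit vector. To *probe* $\xi$, sample at $(tx,tu)$ with $t>0$ so small that $\bar w=w/\|w\|$ is within $1/(2\alpha)$ of $\xi$. This location does not depend on observations. Fix a model $\Theta_1$ that satisfies the sample inequalities of the initial design, and put $y(\xi)=\dot z/\|w\|+\Theta_1(\xi-\bar w)$. For every $\Theta'\in\mathcal C$,
$$\|\Theta'\xi-y(\xi)\|\le\varepsilon+\frac{\|\Theta'-\Theta_1\|}{2\alpha}\le2\varepsilon. \tag{8}$$

We will choose probes so that, for each $\omega$ and each $\Theta'\in\{\Theta,\hat\Theta\}$, some complex unit vector $\xi$ satisfies
$$\|M_{\Theta'}(i\omega)\xi\|\le10\varepsilon,\qquad\|E\xi\|\le\lambda\varepsilon/4. \tag{9}$$

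*Step 3: batch probes.* Probe the nets of Lemma 3 in $\mathbb W$. By (8), $\|Eq\|\le4\varepsilon$ at the net points. Thus $E$ has norm at most $8\sqrt m\,\varepsilon\le\lambda\varepsilon/4$ on $\mathbb W$.

By a dimension count, $\Pi M_{\Theta'}(i\omega)$ annihilates a unit vector $\xi$ in the complexification of $\mathbb W$. For this vector, (7) gives $\|M_{\Theta'}(i\omega)\xi\|\le\varepsilon$. Hence (9) holds.

*Step 4: adaptive probes.* Identify $V$ isometrically with $\mathbb R^n$. For $\Theta'\in\mathcal C$, let $F'\in\mathbb R^{n\times(n+1)}$ represent $\Pi\Theta'$ on $\mathbb W$. Probe the standard basis of $\mathbb W$, and let $\tilde F=[\tilde A\ \tilde B]$ have the projected answers as its columns. By (8),
$$\|F'-\tilde F\|_F^2\le4(n+1)\varepsilon^2. \tag{10}$$

The method now proceeds in rounds. In each round, divide the polynomial vector
$$\big(\operatorname{adj}(sI-\tilde A)\tilde B,\ \det(sI-\tilde A)\big)$$
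by the greatest common divisor of its entries. The result $Q(s)$ has degree at most $n$, never vanishes, and satisfies $(s[I\ 0]-\tilde F)Q(s)=0$.

Consider $\xi(\omega)=Q(i\omega)/\|Q(i\omega)\|$ as a curve on the unit sphere of $\mathbb R^{2n+2}$. Almost every hyperplane through the origin meets it at no more than $n$ values of $\omega$. By Crofton's formula [15], its length is $\pi$ times the mean number of such intersections, and so is at most $\pi n$. Select at most $\pi n\sqrt{n+1}+1$ points on the curve so that every point of the curve is within $(n+1)^{-1/2}$ of one of them. Probe the nonzero real and imaginary parts of these points, after normalizing them.

If some probe $q$ of this round has residual $\rho=\Pi y(q)-\tilde Fq$ with $\|\rho\|>5\varepsilon$, replace $\tilde F$ by $\tilde F+\rho q^\top$ and start a new round. Otherwise stop.

By (8), $\|(F'-\tilde F)q-\rho\|\le2\varepsilon$. An update therefore reduces $\|F'-\tilde F\|_F^2$ by
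$$2\rho^\top(F'-\tilde F)q-\|\rho\|^2\ge\|\rho\|(\|\rho\|-4\varepsilon)>5\varepsilon^2.$$
So (10) persists for all $\Theta'\in\mathcal C$. Applied to $\Theta$, this also shows that there are at most $n+1$ rounds. The number of probes is at most
$$(n+1)\big(3+2\pi n\sqrt{n+1}\big)\le7(n+1)^{5/2}.$$

In the last round, $\|(F'-\tilde F)q\|\le7\varepsilon$ for every probe, and hence for every selected complex point. With (10), this gives $\|(F'-\tilde F)\xi(\omega)\|\le9\varepsilon$ on the whole curve. Adding (7) yields $\|M_{\Theta'}(i\omega)\xi(\omega)\|\le10\varepsilon$ for all $\Theta'\in\mathcal C$. Consequently $\|E\xi(\omega)\|\le20\varepsilon\le\lambda\varepsilon/4$, and (9) holds.

*Step 5: transfer of the gain.* Let $\Phi'$ be the response of $\Theta'\in\{\Theta,\hat\Theta\}$ under its own gain. With $\xi$ from (9), put $\xi_0=\xi-\Phi'M_{\Theta'}\xi$, evaluated at $i\omega$. Then $M_{\Theta'}\xi_0=0$ and $\|\xi-\xi_0\|\le10/\lambda\le1/8$. So $\xi_0$ spans the one-dimensional kernel, and
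$$\|E\xi_0\|\le\lambda\varepsilon\Big(\frac14+\frac{20\alpha}{\lambda^2}\Big)\le\frac{\lambda\varepsilon}3\cdot\frac78\le\frac{\lambda\varepsilon}3\|\xi_0\|.$$
Proposition 1 now gives
$$\sigma(\Theta,\hat K)\ge\frac{2\lambda^2\varepsilon}{4\lambda+6\alpha}>\varepsilon,$$
and Lemma 1 applies. ∎

**Remark 2.** The data enter this proof only through $\|\dot z^j-\Theta w^j\|\le\varepsilon\|w^j\|$, so disturbances that respect this inequality are allowed. If (2) holds only for $x$ in a neighbourhood $\mathbb X$ of the origin containing the design, the proof gives local stability. A bilinear term $uB_1z$ can then be included by adding $\|B_1\|\sup_{\mathbb X}\|\Psi\|$ to $\varepsilon$. The final choice of $(\hat\Theta,\hat K)$ is a nonconvex feasibility problem, and we make no claim about its running time.

**Corollary 1.** *Let $2\le n\le N$, $\Psi=\Psi_{n,N}$ and $T\ge100N^3$. Let $\lambda_{\rm ad}$ and $\lambda_{\rm ba}$ be the infima of the $\lambda\ge1$ for which an adaptive method and a batch method, respectively, solve $\mathcal P_\Psi(\varepsilon,\lambda)$ with $T$ samples. Then*
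$$\lambda_{\rm ad}\asymp\max\Big\{1,\Big(\frac N{\log T}\Big)^{1/4}\Big\},\qquad\lambda_{\rm ba}\asymp\max\Big\{1,\Big(\frac n{\log T}\Big)^{1/2},\Big(\frac N{\log T}\Big)^{1/4}\Big\}.$$

**Proof.** Theorems 1 and 2 give the lower bounds. For $n=2$, the term in $n$ is below 1.

For the upper bounds, put $b=\lfloor\frac12\log_5T\rfloor$. Split the coordinates of $(x,u)$, and separately the other $N-n$ coordinates of $w$, into blocks of size at most $b$. This takes at most $\min\{N+1,\ (N+1)/b+2\}$ blocks.

Sample small multiples of the net points of the $(x,u)$-blocks and of $(e_2,0)$, in the region where $\gamma=0$. For each net point $q\in S$ of the other blocks, sample $(re_2,0)$ with $r\in I_q$. Its normalized regressor is $(e_2,q,0)/\sqrt2$, and
$$\|E(0,q,0)\|\le\|E(e_2,q,0)\|+\|E(e_2,0,0)\|.$$
Lemma 3 therefore gives
$$\alpha=2(1+\sqrt2)\sqrt{(N+1)/b+2},\qquad T_0\le(N+1)\sqrt T+1\le T/2.$$
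The additional samples in either part of Theorem 3 also number at most $T/2$. Since $b\asymp\log T$, that theorem gives the upper bounds. ∎

## 5 Discussions on the Bounds

### 5.1 The Role of the Controller Structure

Lin et al. use controllers that are linear in the lifted state, and show that higher-order additions preserve local stability [1, Theorem 3]. Corollary 1 supports that choice in a minimax sense. Its lower bounds cover all continuous static laws, and lifted-linear laws attain them. Differentiable controller dynamics do not remove the fourth root either.

**Theorem 4.** *Let $N=n\ge5$ and $\Psi(x)=x$. Suppose an adaptive method returns a $C^1$ controller $\dot\zeta=\psi(\zeta,x)$, $u=\kappa(\zeta,x)$ of any finite order, with $\psi(0,0)=0$ and $\kappa(0,0)=0$. Suppose that, on every plant in $\mathcal P_\Psi(\varepsilon,\lambda)$, it makes the closed-loop origin Lyapunov stable with probability at least $9/10$. Then $T\ge\frac14\exp(cN/\lambda^4)$ for an absolute constant $c>0$.*

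The proof is in Appendix A.

### 5.2 Comparison with Existing Works

**The error constants must grow with the dimension.** Take $N=n$ and $\lambda$ a sufficiently small multiple of $(N/\log T)^{1/4}$, assuming this is at least 1. With probability close to one, the data from (5) are exactly those of the linear reference plant. Under the rank condition of [1] and with zero disturbance, the consistent set of [1] is then the reference model alone.

That model has margin at least $\lambda\varepsilon$, by the computation in Theorem 1 with $\theta=0$. The inequality of [1, Proposition 1] is thus feasible for all $c_1=c_2<\lambda\varepsilon/\sqrt2$, yet the resulting gain fails on one of the plants (5). So $c_1,c_2$ cannot be taken to be a dimension-free multiple of the projection error. Theorems 1 and 2 show that changing the LMI or the Lyapunov function cannot remove the loss.

**Stabilization tolerates more error than the small-gain argument allows.** That argument uses $\|E\|\le2\alpha\varepsilon$ and requires $\lambda>2\alpha+1$. Every design of $T$ points has
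$$\alpha\ge\sqrt{\frac{N+1}{2\log4T}},$$
as Hoeffding's inequality shows when $E=e_1v^\top$ with a sign vector $v\in\mathbb R^{N+1}$. This is the square-root amplification of [4], [5]. Theorem 3(i) needs only order $\sqrt\alpha$. The setting of [6], which is fully actuated and uses one trajectory, is different, and we do not settle the questions posed there.

**Adaptive samples can save a stretched-exponential factor.** For $N=n$, the coordinate design has $\alpha=\sqrt{N+1}$. At $\lambda=80(N+1)^{1/4}$, an adaptive method needs $O(N^{5/2})$ samples, whereas every batch method needs $\exp(\Omega(\sqrt N))$. The exponential lower bounds of [7], [8] concern exactly linear plants with stochastic noise. Ours use exact data and models whose margins are bounded below by a constant.

**Several tools have precedents.**

- Hidden bump perturbations appear in the lower bounds of [9].
- That stabilization can need fewer data than identification is shown for intrinsically low-dimensional linear systems in [10].
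- The tangent space of the lifting is used to transfer stability in [11].
- Proposition 1 is in the spirit of graph-topology robustness [16].
- The update in Step 4 is a Kaczmarz step with a dead zone, as in [17].
- Theorems on omitted values, which we use in Appendix A, were applied to simultaneous stabilization in [18].

To our knowledge, the fourth-root lower bound and its attainment are new.

## 6 An Illustrative Example

The following example can be checked by hand and shows that the dependence on $\|E\|$ in Proposition 1 has the right order. For $L\ge2$ let
$$\hat\Theta=\begin{bmatrix}L-1&0&1\\0&-1&0\end{bmatrix},\qquad\Theta=\begin{bmatrix}L-1&-L&1\\0&-1&0\end{bmatrix}.$$
As in the proof of Theorem 1, the gains $\hat K=-2(L-1)[1\ \ 0]$ and $K=-2(L-1)[1\ \ {-1}]$ give margins at least $1/4$. The models are at distance $L$, so the small-gain argument gives no conclusion.

Both kernels have $z_2=0$ at every frequency, and $E$ vanishes on them. Proposition 1 therefore applies. In the other direction, the constant disturbance $d=e_2$ produces the steady input $u=2L$ in the loop $(\Theta,\hat K)$. Hence
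$$\frac1{8+24L}\le\sigma(\Theta,\hat K)\le\frac1{2L}.$$

## 7 Conclusions

For single-input plants and the dictionaries $\Psi_{n,N}$, we determined up to constants the reserve needed for stabilization from $T\ge100N^3$ pointwise samples. The dictionary size enters through a fourth root. The state dimension enters through a square root, and only when the samples are chosen in advance.

The constants are not optimized, so the bounds describe scaling rather than small problems. For $N>n$ the dictionary is specially constructed, and we do not claim matching bounds for every dictionary. The hard plants are smooth but have no uniform bound on their derivatives. Known curvature bounds, trajectory data, several inputs and optimal regions of attraction for bilinear models are not covered.

## Appendix A. Proof of Theorem 4

We use Landau's theorem [19] in the following form. There is an absolute constant $C_0\ge1$ such that every holomorphic function $\phi$ on the unit disc that omits $\pm1$ and has $\phi(0)=0$ satisfies $|\phi'(0)|\le C_0$.

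*The plants.* Put $k=\lfloor(N-2)/3\rfloor$. Use coordinates $y,\mu\in\mathbb R$ and $q_1,q_2,q_3\in\mathbb R^k$, and let any remaining coordinates obey $\dot x_l=-x_l$. Let $p$ be uniform on $\{\pm k^{-1/2}\}^k$. Define a sign vector $v$ by $\sqrt5\,v^\top x=p^\top(2q_1-q_2)$. For $L\ge1$, consider the five plants with $(\theta,\theta')\in\{(0,0)\}\cup\{\pm1\}^2$:
$$\begin{aligned}\dot y&=Ly+\mu+\theta L\chi_v\,p^\top(2q_1-q_2),&\dot\mu&=Lu,\\\dot q_1&=L(q_2-q_1),&\dot q_2&=-Lq_2+L^2q_3,\\\dot q_3&=-Lq_3+\tfrac12\theta'\varepsilon h_0\,\mu\,p.\end{aligned}$$
The cutoffs come from Lemma 4, applied to the run on the plant $(0,0)$ with $\tau=\varepsilon/(10L)$ and $I(v)=(0,1)$. Replacing $\chi_v$ by 1 and $h_0$ by 0 gives a model with error $2\sqrt5L\tau+\varepsilon/2\le\varepsilon$.

*The margin.* In this model put $Y=L(y+\theta p^\top q_1)$ and $u=-4Y-3\mu$. Under a disturbance $d$,
$$\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}Y\\\mu\end{bmatrix}=L\begin{bmatrix}1&1\\-4&-3\end{bmatrix}\begin{bmatrix}Y\\\mu\end{bmatrix}+\begin{bmatrix}L(d_y+\theta p^\top d_{q_1})\\d_\mu\end{bmatrix}.$$
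The constant matrix is Hurwitz. At every frequency, $Y$, $\mu$ and $u$ are therefore bounded by an absolute multiple of $\|d\|$. Moreover,
$$\|q_3\|\le\|d\|/L,\qquad\|q_2\|\le2\|d\|,\qquad\|q_1\|\le3\|d\|,\qquad|y|\le|Y|+\|q_1\|.$$
So the margin is at least an absolute constant $\sigma_0\in(0,1]$ for all $L\ge1$. Normalize $\varepsilon=\sigma_0/\lambda$ and take $L=17C_0/\varepsilon$. All five plants then belong to the class.

*No common controller.* Suppose one controller makes all five origins Lyapunov stable. By Lyapunov's indirect method, none of the closed-loop Jacobians
$$\mathbf A_{\theta\theta'}=\mathbf A_{00}+\theta Le_y\mathbf c^\top+\theta'\mathbf be_\mu^\top$$
has an eigenvalue with positive real part. Here $\mathbf c^\top$ is the functional $p^\top(2q_1-q_2)$, and $\mathbf b$ has $\varepsilon p/2$ in the $q_3$ block and zeros elsewhere.

The resolvent $R(s)=(sI-\mathbf A_{00})^{-1}$ is holomorphic for $\operatorname{Re}s>0$. The $q$-variables are autonomous in $\mathbf A_{00}$, so
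$$\mathbf c^\top Re_y=0,\qquad H(s):=\mathbf c^\top R\mathbf b=\frac{\varepsilon L^2(L-s)}{2(s+L)^3}.$$
Put $X_\theta=R\mathbf b+\theta LHRe_y$ and $\phi_\theta=e_\mu^\top X_\theta$. Then
$$(sI-\mathbf A_{\theta\theta'})X_\theta=(1-\theta'\phi_\theta)\mathbf b.$$
If $\phi_\theta(s)=\theta'\in\{\pm1\}$, then $X_\theta(s)$ is an eigenvector with eigenvalue $s$. Hence $\phi_1$ and $\phi_{-1}$ omit $\pm1$ on $\operatorname{Re}s>0$.

The $y$-row of $(sI-\mathbf A_{00})R=I$ gives $e_\mu^\top R(L)=-e_y^\top$. Together with $H(L)=0$ and $H'(L)=-\varepsilon/(16L)$, this yields
$$\phi_{\pm1}(L)=0,\qquad\phi_1'(L)-\phi_{-1}'(L)=\varepsilon/8.$$
Landau's theorem on the disc $|s-L|<L$ gives $\varepsilon/8\le2C_0/L=2\varepsilon/17$, a contradiction.

*The count.* On the event in Lemma 4(c), all five runs coincide, so at least one fails. Averaging over $v$ gives
$$\frac5{10}\ge1-2Te^{-k\tau^2/2}-\delta.$$
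Let $\delta\to0$. Since $k\ge N/7$ and $\tau=\sigma_0^2/(170C_0\lambda^2)$, the claim follows. ∎
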